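\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Monotone Auctions for Production Models:\\ Descending Prices Lose a Constant, Ascending Prices a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how close to equilibrium a deterministic auction can come in a Fisher market with production if its prices may move in only one direction. Consumers have unknown separable concave utilities satisfying weak gross substitutes. Producers have known downward-closed convex production sets and buy no inputs. In each round the auctioneer announces a supply curve for every good and sees the market clear. We require optimal bundles and exact clearing, and we measure the ratio of the largest total profit available at the final prices to the total profit earned.

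A descending auction achieves the ratio $3/2+\epsilon$. For ascending auctions the best ratio is $\Theta(\log m)$, where $m$ is the number of manufactured goods. The lower bound uses one raw good in fixed supply. Without raw goods, both directions achieve $4/3+\epsilon$. All our auctions use a polynomial number of rounds. In neither direction can the ratio be brought arbitrarily close to $1$.
\end{abstract}

\section{Introduction}

Auction algorithms find approximate market equilibria by raising prices and never lowering them. They were given for linear utilities by Garg and Kapoor \cite{GK}, for separable weak gross substitutes (WGS) utilities by Garg, Kapoor and Vazirani \cite{GKV}, and for all WGS demands by Garg, Husi\'c and V\'egh \cite{GHV}; see also \cite{BGH}. Kapoor, Mehta and Vazirani \cite{KMV} extended the method to linear utilities and producers with one linear constraint.

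Shin and Kapoor \cite{SK} consider separable WGS consumers and producers with several linear constraints. They observe that a change of production plan can leave goods unsold. They conclude that monotone price discovery is impossible, and their algorithm moves prices both ways. They do not prove a lower bound. Other methods for WGS markets with production, such as the ellipsoid algorithm of Codenotti, McCune and Varadarajan \cite{CMV} and the proportional response dynamics of Tao, Xing and Zheng \cite{TXZ}, also place no restriction on the direction of prices.

We ask what is lost by insisting on monotone prices in this model, and whether the direction matters. As in \cite{SK}, the market may contain raw goods in fixed supply besides the $m$ manufactured goods. We consider separable WGS consumers and downward-closed convex production sets without inputs. An outcome has \emph{ratio} $\rho$ if all consumers get optimal bundles, all goods clear, and the producers together earn at least $1/\rho$ of the most they could earn at the final prices. Ratio $1$ is an equilibrium. We prove the following bounds on the best ratio of a deterministic auction, where $c>0$ is an absolute constant.

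\begin{center}
\begin{tabular}{l|c|c}
 & descending prices & ascending prices\\ \hline
raw goods allowed & between $1.02$ and $3/2+\epsilon$ & $\Theta(\log m)$\\
no raw goods & between $1+c$ and $4/3+\epsilon$ & between $1+c$ and $4/3+\epsilon$
\end{tabular}
\end{center}

Thus no deterministic monotone auction is an approximation scheme, which confirms the observation of \cite{SK}. For a constant ratio, however, it is the price \emph{increases} that can be dispensed with. The descending auction is simple. Producers repeatedly make a small batch of a nearly most profitable plan and put it on the market, and no batch is ever taken back. An ascending auction does worse because a price increase can drive money into the raw goods for good.

The upper bounds count rounds of market clearing, and their number does not depend on the consumers, their budgets or their utilities. The lower bounds are information-theoretic. The logarithmic one uses a production polytope whose number of constraints we do not bound by a polynomial.

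Limits of ascending auctions are known for indivisible goods \cite{GS,BN}. The closest results concern clock auctions, which serve a feasible set of single-parameter bidders and are judged by welfare. D\"utting, Gkatzelis and Roughgarden \cite{DGR} proved a lower bound for deterministic clock auctions, and Christodoulou, Gkatzelis and Schoepflin \cite{CGS} gave a logarithmic upper bound; see also the recent paper \cite{Clock}. These results do not transfer. A bidder in a clock auction spends more as her price rises, which violates WGS, and her demand does not depend on other prices. Kleinberg, Waggoner and Weyl \cite{KWW} find an advantage of descending prices in a different setting, with costly inspection.

Several ingredients come from earlier work. Small steps toward the most profitable plan appear in \cite{SK} and in the continuous greedy algorithm \cite{CCPV}, and we smooth these steps in the manner of \cite{Nes}. Lemma~\ref{law} is a quantitative case of the law of demand of Mitjushin and Polterovich \cite{MP}. Our ascending auction protects a good feasible solution while it raises other prices, as the auction of \cite{CGS} does. Its lower bound uses a nested adversary in the spirit of online lower bounds such as \cite{BFL}. All statements about markets are proved here.

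Section~\ref{model} defines the model and Section~\ref{algs} describes the auctions. Section~\ref{inv} proves their invariances and Section~\ref{analysis} their ratios. Section~\ref{lower} contains the lower bounds.

\section{Production Model}\label{model}

There is a set $M$ of $m\ge1$ manufactured goods and a possibly empty set of raw goods. Raw good $j$ has a fixed supply $a_j>0$. \emph{Inner products and norms are taken over the manufactured goods only.}

\paragraph{Consumers.}
Consumer $i$ has a budget $e_i>0$ and utility $\sum_j u_{ij}(x_{ij})$. We write $E=\sum_i e_i$. Each $u_{ij}$ is concave, nondecreasing and differentiable on $(0,\infty)$, with derivative $v_{ij}$. Values at $0$ are limits and may be infinite. As in \cite{GKV,SK}, the WGS condition is
\[
t\,v_{ij}(t)\ \text{ is nondecreasing in } t>0 .
\]
Hence $v_{ij}$ is either identically zero or everywhere positive. In the second case we say that $i$ \emph{wants} $j$. Every consumer wants some good, and every good is wanted by some consumer.

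A bundle is optimal at prices $p>0$ if and only if it costs exactly $e_i$ and, for some $\alpha_i>0$ and all $j$,
\begin{equation}\label{kkt}
v_{ij}(x_{ij})\le \alpha_i p_j,\qquad\text{with equality if } x_{ij}>0 .
\end{equation}
A \emph{state} $(p,x)$ consists of positive prices and an optimal bundle for each consumer. We write $x_j=\sum_i x_{ij}$ and $b_{ij}=p_jx_{ij}$.

\paragraph{Producers.}
Producer $s$ chooses a plan from a compact, convex, downward-closed set $Z_s\subseteq\mathbb R_+^M$. An example is a bounded region given by linear constraints with nonnegative coefficients. The sum $Z=\sum_s Z_s$ has the same three properties. We assume that every good in $M$ can be produced. The largest total profit at prices $p$ is
\[
h(p)=\max_{z\in Z}p\cdot z=\sum_s\max_{z\in Z_s}p\cdot z .
\]

\paragraph{Approximate equilibrium.}
A state $(p,x)$ is a \emph{$\rho$-equilibrium} if
\begin{enumerate}
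\item $x_j=a_j$ for every raw good;
\item $(x_j)_{j\in M}\in Z$, so the producers can make exactly what is bought;
\item $h(p)\le\rho\; p\cdot x$.
\end{enumerate}
The last condition concerns total profit. It is weaker than the condition on each producer in \cite{SK}, but it still bounds the waste of capacity. Any allocation of the same raw goods that leaves every consumer at least as well off costs at least $E$ at prices $p$. Its manufactured part is therefore worth at least $h(p)/\rho$, and it does not lie in $tZ$ for any $t<1/\rho$.

\paragraph{Monotone auctions.}
A \emph{supply curve} is the graph, with jumps filled in, of a nondecreasing function $f:(0,\infty)\to[0,\infty]$ that is not identically $0$ or $\infty$. In a \emph{round} the auctioneer announces a supply curve for each good. The market \emph{replies} with a state in which each pair $(p_j,x_j)$ lies on its curve, and the auctioneer sees all prices and bundles. A jump from $0$ to $\infty$ is a posted price. A constant function is a fixed supply, the case addressed by the auctions without production.

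An \emph{auction} is a deterministic rule that knows the production sets and the raw supplies and chooses the curves from the earlier replies. It stops after finitely many rounds and outputs the last reply. It is \emph{ascending} if no price ever falls from one reply to the next, and \emph{descending} if no price ever rises. It has \emph{ratio} $\rho$ if its output is a $\rho$-equilibrium. These requirements apply to every market and every choice of replies.

Our auctions use only finite continuous functions $f_j$ that are bounded away from $0$. For these a reply exists. Indeed, Kakutani's theorem gives a state with all prices in $[t,1/t]$, with excess demand only at price $1/t$ and excess supply only at price $t$. For small $t$ there is no excess demand at price $1/t$. Then $x_j\le\max\{f_j(1),E\}$ for all $j$, so $\alpha_ie_i=\sum_j x_{ij}v_{ij}(x_{ij})$ is bounded independently of $t$. By \eqref{kkt} all prices are bounded away from $0$, so for small $t$ there is no excess supply either.

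\section{Auction Algorithms for the Production Model}\label{algs}

\subsection{Notations and Preliminaries}

Choose units so that $\max_{z\in Z}z_j=1$ for every $j\in M$. Then $Z\subseteq[0,1]^M$, and $Z$ contains the unit vectors and $\one/m$. Put
\[
Z^*=\{\pi\ge0: h(\pi)\le1\}\subseteq[0,1]^M,\qquad
\|y\|=\min\{t\ge0: y\in tZ\}=\max_{\pi\in Z^*}\pi\cdot y\quad(y\ge0).
\]
Both $\|y\|$ and $h(y)$ are monotone and subadditive, and both lie between $\max_j y_j$ and $\sum_j y_j$. The Euclidean norm is written $|\cdot|$.

In every round of our auctions each raw good has the fixed supply $a_j$. To \emph{offer} $z$ is to announce the fixed supply $z_j$ for each $j\in M$. We count rounds and assume that the auctioneer solves convex programs over $Z$ and $Z^*$ exactly.

\subsection{The descending auction}

Let $0<\epsilon\le1/10$ and set
\[
\eta=\frac{\ln(1+\epsilon)}{\ln(m/\epsilon)},\qquad
T=\Big\lceil\frac{m}{\eta\epsilon^2}\Big\rceil,\qquad
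\delta=\frac{1-\epsilon}{(1+\epsilon)^2\,T}.
\]
The smoothed profit is
\[
g(p)=\max_{\omega\in Z}\sum_{j\in M}p_j\,\omega_j^{1-\eta}\ \ge\ h(p).
\]
The maximizer $\omega$ is unique. It is positive because the objective has infinite slope at $\omega_j=0$. Let $y(p)$ have coordinates $\omega_j^{1-\eta}$, so that $g(p)=p\cdot y(p)$.

\medskip\noindent\textbf{Algorithm descend}
\begin{enumerate}
\item Set $z=(\epsilon/m)\one$ and offer $z$.
\item Repeat $T$ times: with $p$ the current prices, set $z:=z+\delta\,y(p)$ and offer $z$.
\end{enumerate}

\subsection{The ascending auction}

The ascending auction splits the current demand as $x=w+y$. The part $w>0$ is \emph{protected} and will stay sold. Prices are raised along the constraint that the remainder $y\ge0$ violates most. Given $0<\epsilon\le1/2$ and a slope $\kappa>0$, set $\nu=\epsilon/m$ and $\delta=\kappa\nu$. Define
\[
\mu(y)=\max_{\pi\in Z^*}\Big(\pi\cdot y-\frac\nu2|\pi|^2\Big),
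\]
and let $\pi(y)$ be the maximizer. Then $\mu(y)\ge0$ and $\|y\|-\epsilon/2\le\mu(y)\le\|y\|$. Since $\mu$ is the conjugate of a $\nu$-strongly convex function,
\begin{equation}\label{smooth}
\mu(y')\le\mu(y)+\pi(y)\cdot(y'-y)+\frac{|y'-y|^2}{2\nu}.
\end{equation}

\noindent\textbf{Procedure raise.} In state $(p,x)$, with $y=x-w$ and $\pi=\pi(y)$, announce
\[
f_j(t)=w_j+\Big(y_j+\frac{t-p_j-\delta\pi_j}{\kappa}\Big)^+\qquad(j\in M).
\]

\noindent\textbf{Algorithm ascend} (with $\epsilon=1/2$)
\begin{enumerate}
\item Offer $\one$. Let $p^0$ be the resulting prices, let $h_0=h(p^0)$, and let $\hat z\in Z$ attain $h_0$.
\item Set $w=(\hat z+\one/m)/4$, $R=h_0/4$ and $\kappa=h_0/(64m^3)$.
\item While $y=x-w$ has $\|y\|>1/2$:
\begin{itemize}
\item if $p\cdot y\ge8R\|y\|$, then \emph{protect}: set $w:=w/2+y/(4\|y\|)$ and $R:=2R$;
\item otherwise call \emph{raise}.
\end{itemize}
\end{enumerate}

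\noindent\textbf{Algorithm ascend\_no\_raw} (for markets without raw goods, with $0<\epsilon\le1/10$)
\begin{enumerate}
\item Offer $\one/\epsilon$. The reply reveals $E$.
\item Set $w=(\epsilon/m)\one$, $Y=2m/\epsilon$ and $\kappa=\epsilon E/(8mY^2)$.
\item While $\|x-w\|>1-\epsilon$, call \emph{raise}.
\end{enumerate}

\section{Invariances}\label{inv}

\subsection{Comparing two states}

In this subsection $(p,x)$ and $(p',x')$ are states with multipliers $\alpha_i$ and $\alpha_i'$. The first two lemmas are the usual comparative statics of gross substitutes, in a form that allows ties.

\begin{lemma}\label{one}
If $\alpha'_ip'_j<\alpha_ip_j$, then $\alpha'_ib'_{ij}\ge\alpha_ib_{ij}$ and $x'_{ij}\ge x_{ij}$. The last inequality is strict when $x_{ij}>0$.
\end{lemma}
\begin{proof}
This is trivial if $x_{ij}=0$. Otherwise $v_{ij}(x'_{ij})\le\alpha'_ip'_j<\alpha_ip_j=v_{ij}(x_{ij})$, so $x'_{ij}>x_{ij}$. By WGS,
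$\alpha'_ib'_{ij}=x'_{ij}v_{ij}(x'_{ij})\ge x_{ij}v_{ij}(x_{ij})=\alpha_ib_{ij}$.
\end{proof}

\begin{lemma}\label{compare}
Suppose that $x_j>0$ and $x'_j\le x_j$ for every good with $p'_j<p_j$. Then there is no such good.
\end{lemma}
\begin{proof}
Suppose that $\lambda=\max_jp_j/p'_j>1$. Let $S$ be the set of goods attaining the maximum, and let $J=\{i:\alpha'_i\ge\lambda\alpha_i\}$.

Fix $j\in S$. By Lemma~\ref{one}, each consumer outside $J$ buys at least as much of $j$ in the second state, and strictly more if she bought any in the first. Since $x'_j\le x_j$ and $x_j>0$, the consumers in $J$ together buy a positive amount of $j$ in the first state and no more in the second. So they spend strictly less on $S$ in the second state.

For $i\in J$ and $j\notin S$ we have $\alpha_ip_j<\alpha'_ip'_j$. Lemma~\ref{one}, with the states exchanged, gives $b'_{ij}\le(\alpha_i/\alpha'_i)b_{ij}\le b_{ij}$. Thus $J$ spends less than its total budget in the second state, a contradiction.
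\end{proof}

\begin{lemma}\label{law}
Suppose that $p'\le p$ and that the raw goods are sold out in both states. Then $p'\cdot x'\ge p\cdot x$, and
\[
(p-p')\cdot(x'-x)\ \ge\ \frac34\sum_{j\in M}\frac{x_j(p_j-p'_j)^2}{p_j}.
\]
\end{lemma}
\begin{proof}
Total spending is $E$ in both states, and spending on raw goods is no larger in the second. This gives the first claim.

For the second, fix a consumer and drop her index. Let sums run over all goods, and put $r_j=p'_j/p_j$ and $\gamma=\alpha'/\alpha$. By Lemma~\ref{one}, applied in both directions,
$(b'_j-b_j/\gamma)(1/r_j-\gamma)\ge0$ for every $j$. Summing, and using $\sum_jb_j=\sum_jb'_j$, we get
\[
\sum_j\frac{b'_j}{r_j}\ \ge\ \sum_jb_j\Big(\gamma+\frac1{\gamma r_j}-1\Big)\ \ge\ \sum_jb_j\big(2r_j^{-1/2}-1\big).
\]
Therefore
\[
\sum_j(p_j-p'_j)(x'_j-x_j)=\sum_j\Big(\frac{b'_j}{r_j}+b_jr_j-2b_j\Big)\ \ge\ \sum_jb_j\,\phi(r_j),
\qquad \phi(r)=r+2r^{-1/2}-3 .
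\]
We have $\phi(1)=\phi'(1)=0$ and $\phi''\ge3/2$ on $(0,1]$, so $\phi(r_j)\ge\frac34(1-r_j)^2$. Now sum over the consumers. The raw goods contribute zero on the left and a nonnegative amount on the right.
\end{proof}

\subsection{Monotone prices and feasible plans}

\begin{lemma}\label{descinv}
In algorithm descend no price ever rises, and the last offer lies in $Z$.
\end{lemma}
\begin{proof}
The supplies are positive and never decrease. The first claim follows from Lemma~\ref{compare}, with the later state in the role of $(p,x)$.

Put $t=\epsilon/m$, so that $t^{-\eta}=1+\epsilon$. Considering $\omega_j\ge t$ and $\omega_j<t$ separately gives $\omega_j^{1-\eta}\le(1+\epsilon)(\omega_j+t)$. Since $t\one\in\epsilon Z$, we get $y(p)\in(1+\epsilon)^2Z$. The last offer thus lies in $(\epsilon+T\delta(1+\epsilon)^2)Z=Z$.
\end{proof}

\begin{lemma}\label{ascinv}
Procedure raise lowers no price and preserves $0<w\le x$. Algorithm ascend maintains
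\[
0<w\le x,\qquad \|w\|\le1/2,\qquad p\cdot w\ge R,
\]
and a protect step does not increase $\|y\|$.
\end{lemma}
\begin{proof}
Let $(p',x')$ be the reply to \emph{raise}. Since $f_j\ge w_j$, we have $x'\ge w$. If $p'_j<p_j$, then $x'_j\le x_j$ by the form of the curves, and $x_j>0$. By Lemma~\ref{compare} no price falls.

The three invariances hold initially, and \emph{raise} preserves them. Consider a protect step. The new $w$ is positive and has norm at most $1/4+1/4$. It is at most $w+y$ because $\|y\|>1/2$. Its value is at least $p\cdot y/(4\|y\|)\ge2R$. The new remainder is $\big(1-\frac1{4\|y\|}\big)y+w/2$, whose norm is at most $\|y\|-1/4+1/4$.
\end{proof}

\section{Analysis of the Algorithms}\label{analysis}

\subsection{The descending auction}

The potential is the revenue divided by the smoothed profit. We show that it grows at a rate of almost $2/3$ per unit of capacity used.

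\begin{lemma}\label{gsmooth}
Let $y=y(p)$ and $p'_j=(1-d_j)p_j$ with $0\le d_j<1$. Then
\[
g(p')\le g(p)-\sum_{j\in M}p_jy_jd_j+\frac1{2\eta}\sum_{j\in M}p_jy_jd_j^2 .
\]
\end{lemma}
\begin{proof}
Let $\omega$ and $\omega'$ be the maximizers for $p$ and $p'$. First-order optimality of $\omega$ gives $\sum_jp_jy_j\,\omega'_j/\omega_j\le g(p)$. By the weighted AM--GM inequality and $(1-d_j)^{1/\eta}\le\exp(-d_j/\eta)$,
\[
\Big(\frac{\omega'_j}{\omega_j}\Big)^{1-\eta}(1-d_j)
\le(1-\eta)\frac{\omega'_j}{\omega_j}+\eta(1-d_j)^{1/\eta}
\le(1-\eta)\frac{\omega'_j}{\omega_j}+\eta-d_j+\frac{d_j^2}{2\eta}.
\]
Multiply by $p_jy_j$ and sum.
\end{proof}

\begin{lemma}\label{potential}
Each repetition in algorithm descend increases $p\cdot z/g(p)$ by at least $\delta\big(1-\frac1{3(1-2\epsilon)}\big)$. Without raw goods the increase is at least $\frac34(1-\epsilon)^3\delta$.
\end{lemma}
\begin{proof}
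Let the repetition lead from $(p,z)$ to $(p',z')$, where $z'=z+\delta y$ and $y=y(p)$. By Lemma~\ref{descinv}, $d_j=1-p'_j/p_j$ lies in $[0,1)$. Write $g=g(p)$, $g'=g(p')$ and
\[
B=p\cdot z,\qquad B'=p'\cdot z',\qquad A=(p-p')\cdot z,\qquad D=(p-p')\cdot y .
\]
Lemma~\ref{law} and the Cauchy--Schwarz inequality give
\begin{equation}\label{lawdesc}
B'=B-A+\delta(g-D)\ \ge\ B,\qquad
\delta D\ \ge\ \frac34\sum_{j\in M}p_jz_jd_j^2\ \ge\ \frac{3A^2}{4B}.
\end{equation}
Since $y_j\le1$, $z_j\ge\epsilon/m$ and $\delta\le\eta\epsilon^2/m$, we have $\delta y\le\eta\epsilon z$. In particular $\delta g\le\epsilon B$. By \eqref{lawdesc}, the last term in Lemma~\ref{gsmooth} is at most $\frac{\epsilon}{2\delta}\sum_jp_jz_jd_j^2\le\epsilon D$. Hence $g'\le g-(1-\epsilon)D$, and so $1/g'\ge1/g+(1-\epsilon)D/g^2$. Using $B'\ge B$, we obtain
\begin{equation}\label{incr}
\frac{B'}{g'}-\frac Bg\ \ge\ \frac{B'-B}{g}+(1-\epsilon)\frac{BD}{g^2}.
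\end{equation}
Put $t=A/(\delta g)$. Then $BD/g^2\ge\frac34\delta t^2$ by \eqref{lawdesc}, and $\delta D/g\le\epsilon BD/g^2$. So the right side of \eqref{incr} is at least
\[
\delta(1-t)+(1-2\epsilon)\frac{BD}{g^2}\ \ge\ \delta\Big(1-t+\frac34(1-2\epsilon)t^2\Big)\ \ge\ \delta\Big(1-\frac1{3(1-2\epsilon)}\Big).
\]

Without raw goods $B'=B=E$, so $t=1-D/g$. If $D\ge\epsilon g$, then $BD/g^2\ge\epsilon B/g\ge\delta$. Otherwise $t\ge1-\epsilon$, and $BD/g^2\ge\frac34(1-\epsilon)^2\delta$. In both cases \eqref{incr} gives the claim.
\end{proof}

\begin{theorem}\label{thmdesc}
In the model of Section~\ref{model}, for every $0<\epsilon\le1/10$ there is a descending auction with ratio $3/2+\epsilon$ that uses $O(m\epsilon^{-3}\log(m/\epsilon))$ rounds. On markets without raw goods its ratio is at most $4/3+\epsilon$.
\end{theorem}
\begin{proof}
By Lemma~\ref{descinv}, algorithm descend is descending and its output is feasible. We have $T\delta=1-O(\epsilon)$. By Lemma~\ref{potential}, the output satisfies
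\[
\frac{p\cdot z}{h(p)}\ \ge\ \frac{p\cdot z}{g(p)}\ \ge\ \frac23-O(\epsilon),
\]
with $3/4$ in place of $2/3$ if there are no raw goods. There are $T+1$ rounds. Now divide $\epsilon$ by an absolute constant.
\end{proof}

\subsection{The ascending auction}

\begin{lemma}\label{raise}
Let procedure raise lead from $(p,w+y)$ to $(p',w+y')$, and let $\pi=\pi(y)$. Then $\mu(y')\le\mu(y)$, and on the manufactured goods
\begin{equation}\label{pricebound}
p'-\kappa y'\ \le\ p-\kappa y+\delta\pi .
\end{equation}
If moreover $\|y'\|\le Y$, where $Y\ge1$, then
\begin{equation}\label{drop}
\mu(y)-\mu(y')\ \ge\ \frac{\delta\,\mu(y)^2}{\frac43\,p'\cdot y'+8\kappa mY^2}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\Delta p=p'-p$, $\Delta y=y'-y$ and $\xi=\delta\pi+\kappa\Delta y-\Delta p$. The form of the supply curves gives $\xi\ge0$, which is \eqref{pricebound}. It also gives $\xi\cdot y'=0$. Hence $\xi\cdot\Delta y\le0$, that is,
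\[
\delta\,\pi\cdot\Delta y\le\Delta p\cdot\Delta y-\kappa|\Delta y|^2 .
\]
Put $Q=\sum_{j\in M}y'_j(\Delta p_j)^2/p'_j$. Lemma~\ref{law}, with the states exchanged, gives $-\Delta p\cdot\Delta y\ge\frac34Q$. Combining these inequalities with \eqref{smooth} and $\delta=\kappa\nu$, we get
\begin{equation}\label{gain}
\delta\big(\mu(y)-\mu(y')\big)\ \ge\ \frac34Q+\frac\kappa2|\Delta y|^2\ \ge\ 0 .
\end{equation}

Next, $\xi\cdot y'=0$ can be written as $\delta\,\pi\cdot y=\Delta p\cdot y'-(\delta\pi+\kappa y')\cdot\Delta y$. We have $\mu(y)\le\pi\cdot y$, and every coordinate of $\delta\pi+\kappa y'$ lies in $[0,2\kappa Y]$. Two applications of the Cauchy--Schwarz inequality give
\[
\delta^2\mu(y)^2\le\Big(\sqrt{Q\;p'\cdot y'}+2\kappa\sqrt m\,Y\,|\Delta y|\Big)^2
\le\Big(\frac34Q+\frac\kappa2|\Delta y|^2\Big)\Big(\frac43\,p'\cdot y'+8\kappa mY^2\Big).
\]
Together with \eqref{gain} this proves \eqref{drop}.
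\end{proof}

\begin{theorem}\label{thmasc}
In the model of Section~\ref{model} there is an ascending auction with ratio $60\ln(8m)+6$ that uses $O(m^5\log(2m))$ rounds. For markets without raw goods and every $0<\epsilon\le1/10$, there is an ascending auction with ratio $4/3+\epsilon$ that uses $O(m^4\epsilon^{-4})$ rounds.
\end{theorem}
\begin{proof}
Consider algorithm ascend. Call a maximal period with constant $R$ a \emph{phase}. By Lemmas~\ref{law} and~\ref{ascinv},
\[
R\le p\cdot w\le p\cdot x\le p^0\cdot\one\le mh_0 ,
\]
so there are at most $3+\log_2m$ phases. Within a phase $\mu(y)$ does not increase, so $\|y\|$ exceeds its initial value by at most $1/4$. Protect steps do not increase $\|y\|$. Hence at all times $\|y\|\le m+(3+\log_2m)/4\le2m$. We apply \eqref{drop} with $Y=2m$, for which $8\kappa mY^2=h_0/2\le2R$.

Take a call of \emph{raise} that is followed by another in the same phase. It ends with $\|y'\|>1/2$ and $p'\cdot y'<8R\|y'\|$. Then $\mu(y)\ge\mu(y')\ge\|y'\|/2>1/4$. The denominator in \eqref{drop} is therefore at most $(64/3+8)R\,\mu(y)\le30R\,\mu(y)$, and
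\[
\frac14<\mu(y')\le\Big(1-\frac\delta{30R}\Big)\mu(y).
\]
So the phase has at most $1+(30R/\delta)\ln(8m)$ calls. Summing \eqref{pricebound} over them shows that $h(p)$ grows during the phase by at most
\[
30R\ln(8m)+\delta+2\kappa m^2\ \le\ R\,\big(30\ln(8m)+1\big).
\]
The values of $R$ double, so at the end
\[
h(p)\le h_0+2R\big(30\ln(8m)+1\big)\le\big(60\ln(8m)+6\big)R .
\]
At that point $R\le p\cdot x$ and $\|x\|\le\|w\|+\|y\|\le1$. The bound on the rounds follows from $R\le mh_0$ and $\delta=h_0/(128m^4)$.

Now consider algorithm ascend\_no\_raw. Its first prices $p^0$ satisfy $h(p^0)\le p^0\cdot\one=\epsilon E$. At all times $\|y\|\le m/\epsilon+\epsilon/2\le Y$ and $p\cdot y\le E$. By \eqref{drop}, each call increases $1/\mu(y)$ by at least $\delta/((4/3+\epsilon)E)$. A call is made only when $\mu(y)>1-3\epsilon/2$. So the number $k$ of calls satisfies
\[
(k-1)\,\delta\ \le\ \frac{(4/3+\epsilon)E}{1-3\epsilon/2},
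\]
and $k=O(m^4\epsilon^{-4})$. By \eqref{pricebound}, the final prices satisfy $h(p)\le\epsilon E+k\delta+\kappa mY=(4/3+O(\epsilon))E$. The revenue is $E$, and $\|x\|\le\epsilon+(1-\epsilon)=1$. Divide $\epsilon$ by an absolute constant.
\end{proof}

\section{Lower Bounds}\label{lower}

Both constructions have one producer and one raw good, denoted $*$, with supply $1$. Each manufactured good $j$ has its own consumer. She wants only $j$ and $*$, and her utility for $*$ is logarithmic. Her demand for $j$ will be a continuous nonincreasing function of $p_j$ alone, which tends to $\infty$ as $p_j\to0$ and vanishes for large $p_j$.

Every supply curve meets such a demand curve, and all meeting points have the same quantity. The same holds for a hyperbola $p_jx_j=\mathrm{const}>0$. An adversary can therefore answer a round one good at a time, treating $*$ last. It fixes the utilities gradually, in a way that is consistent with all its earlier answers.

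\subsection{Ascending auctions}

We build a polytope with a vertex for every possible history of the auction. The vertex for the true history collects the goods whose prices were raised first in each stage, and it ends up with a large value. These goods attract very little money, and every other use of the capacity has bounded value.

\paragraph{The production set.}
Let $L$ be a large integer. Put $K=64^{3L}$ and $K_r=K/64^r$. There are $m=K^4=2^{72L}$ manufactured goods, split into $K^3$ \emph{rows} of $K$ goods each. A set of goods is \emph{large} if it has at least $K_L$ goods in every row.

Take a rooted tree of depth $L$ in which every internal node has, for each row $I$, exactly $m$ children labelled $I$. Each node $\sigma$ will carry a set $H_\sigma\subseteq M$. Let $C_\sigma$ be the intersection of these sets along the path from the root to $\sigma$, both ends included.

Call a node $\sigma$ \emph{good for} a large set $A$ if the following holds. For every row $I$, and every union $V$ of one or two downward paths starting at $\sigma$ and including $\sigma$,
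\begin{equation}\label{good}
\tfrac12\,16^{-|V|}\,|A\cap I|\ \le\ \Big|A\cap I\cap\bigcap_{\upsilon\in V}H_\upsilon\Big|\ \le\ 2\cdot16^{-|V|}\,|A\cap I| .
\end{equation}

\begin{lemma}\label{tree}
For large $L$ the sets $H_\sigma$ can be chosen so that the root is good for $M$ and, for every large set $A$, every internal node and every row $I$, some child labelled $I$ is good for $A$.
\end{lemma}
\begin{proof}
Put each good into each $H_\sigma$ independently with probability $1/16$. The count in \eqref{good} is binomial with mean at least $K_L16^{-(2L+1)}=2^{4L-4}$. By the Chernoff bound, \eqref{good} fails with probability at most $2\exp(-2^{4L-7})$. There are $2^{O(L^2)}$ nodes and rows. So for large $L$ a fixed node fails to be good for a fixed $A$ with probability at most $1/3$.

Siblings have disjoint subtrees, so $m$ siblings all fail with probability at most $3^{-m}$. A union bound over $A$, the parent and the label gives $2^m\,2^{O(L^2)}\,3^{-m}$, which is less than $1/3$ for large $L$. Adding the failure probability of the root leaves a total below $1$.
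\end{proof}

Fix such sets. For a root-to-leaf path $\tau_0,\dots,\tau_L$, let $J_r$ be the label of $\tau_{r+1}$. The \emph{plan} of the path is
\begin{equation}\label{plan}
\sum_{r=0}^{L-1}\frac{1}{8^rK_r}\,\one[J_r\cap C_{\tau_r}],
\end{equation}
where $\one[S]$ is the indicator vector of $S$. Let $Z$ be the downward closure in $\mathbb R_+^M$ of the convex hull of these plans. It is a polytope in which every good can be produced. Every $x\in Z$ satisfies $\sum_jx_j\le LK$.

\paragraph{The consumers.}
Let $\beta=1/(LK)$. The consumer of good $j$ has budget $2\beta$. Her marginal utility is $1/t$ for the raw good and $\min\{\theta_j/\beta,\,1/t\}$ for good $j$. The \emph{threshold} $\theta_j$ is chosen by the adversary. These utilities satisfy WGS. By \eqref{kkt}, she spends on good $j$
\begin{equation}\label{spend}
\beta\ \text{ if }p_j\le\theta_j,\qquad
\beta\,(2-p_j/\theta_j)\ \text{ if }\theta_j\le p_j\le2\theta_j,\qquad
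0\ \text{ if }p_j\ge2\theta_j .
\end{equation}

\paragraph{The adversary.}
A good is \emph{open} while its threshold is not fixed. The adversary works in stages $r=0,\dots,L-1$. At the start of stage $r$ the open goods form a set $A_r$ with exactly $K_r$ goods in each row, and the adversary holds a node $\sigma_r$ of depth $r$ that is good for $A_r$. Initially $A_0=M$ and $\sigma_0$ is the root. Stage $r$ runs as follows, and it may end in the middle of a round.

\begin{enumerate}
\item Keep open exactly $K_r/32$ goods of $A_r\cap H_{\sigma_r}$ in each row, which \eqref{good} allows. Give the other goods of $A_r$ the threshold $8^r$.
\item For a good that is not open, answer according to \eqref{spend}. For an open good $j$, intersect its supply curve with the hyperbola $p_jx_j=\beta$. If the price at the intersection is below $8^r$, answer with this point. Otherwise set $\theta_j=8^r$, answer according to \eqref{spend}, and call $j$ \emph{hit}.
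\item End the stage as soon as some row $I_r$ has $K_r/64$ goods hit in this stage. Every row still has at least $K_r/64=K_{r+1}$ open goods. Let $A_{r+1}$ consist of exactly that many from each row, and give the other open goods the threshold $8^r$. Let $\sigma_{r+1}$ be a child of $\sigma_r$ that is labelled $I_r$ and is good for $A_{r+1}$.
\end{enumerate}

After the last stage the goods of $A_L$ receive the threshold $8^L$, and the adversary answers according to \eqref{spend} from then on.

All answers given for an open good have prices below its eventual threshold, so they agree with \eqref{spend}. A good hit in stage $r$ is answered with a price of at least $8^r$, since a lower answer would lie on the hyperbola. By construction $A_{r+1}\subseteq A_r\cap C_{\sigma_r}$. Finally, $\theta_j=8^k$, where $k$ is the largest index with $j\in A_k$.

\begin{lemma}\label{high}
An ascending auction whose output always lies in $Z$ completes all $L$ stages. Its final prices satisfy $h(p)\ge L/64$.
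\end{lemma}
\begin{proof}
If a round ends while a stage is in progress, every row contains an open good, and its demand exceeds $\beta8^{-L}$. The total demand then exceeds $K^3\beta8^{-L}>LK$, so the auction cannot stop. Nor can it stay in stage $r$ forever. The replies would then form an infinite run on a single market, obtained by giving the threshold $8^r$ to the goods that stay open.

The $K_r/64$ goods of $I_r$ hit in stage $r$ lie in $C_{\sigma_r}$. Their final prices are at least $8^r$ because prices never fall. So each term of the plan of the path $\sigma_0,\dots,\sigma_L$ is worth at least $1/64$.
\end{proof}

\begin{lemma}\label{low}
In the resulting market, every state with $x\in Z$ has $p\cdot x\le25$.
\end{lemma}
\begin{proof}
The rows $I_0,\dots,I_{L-1}$ receive at most $LK\beta=1$ in total. Let $\bar\theta_j=0$ on these rows and $\bar\theta_j=\theta_j$ elsewhere. By \eqref{spend}, $p\cdot x\le1+2\,\bar\theta\cdot x$. It suffices to show that every plan has value at most $12$ at the prices $\bar\theta$.

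Take a path $\tau_0,\dots,\tau_L$, and let $d$ be the largest index with $\tau_d=\sigma_d$. For $r<d$ we have $J_r=I_r$, so term $r$ of \eqref{plan} has value $0$. For $r\ge d$ its value is at most
\begin{equation}\label{term}
\sum_{k=0}^L\frac{8^k}{8^rK_r}\,\big|J_r\cap C_{\tau_r}\cap A_k\big| .
\end{equation}

If $k\le d$, apply \eqref{good} to $\sigma_k$, the set $A_k$ and the path from $\sigma_k$ to $\tau_r$. The cardinality in \eqref{term} is at most $2K_k16^{-(r-k)}$, so the summand is at most $2\cdot2^{-(r-k)}$.

If $k>d$, then $A_k\subseteq A_d\cap C_{\sigma_{k-1}}$. The paths from $\sigma_d$ to $\tau_r$ and to $\sigma_{k-1}$ share only $\sigma_d$, so their union has $(r-d)+(k-d)$ nodes. Apply \eqref{good} to $\sigma_d$ and $A_d$. The cardinality is at most $2K_d16^{-(r-d)-(k-d)}$, so the summand is at most $2\cdot2^{-(r-d)}2^{-(k-d)}$.

In both cases the summand is at most $2\cdot2^{-(r-d)}2^{-|k-d|}$. Hence \eqref{term} is at most $6\cdot2^{-(r-d)}$, and the sum over $r\ge d$ is at most $12$.
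\end{proof}

\begin{theorem}\label{thmlow}
Every deterministic ascending auction has ratio $\Omega(\log m)$. This holds already for markets with one raw good and one producer whose production set is a downward-closed polytope.
\end{theorem}
\begin{proof}
For $m=2^{72L}$, Lemmas~\ref{high} and~\ref{low} give a ratio of at least $L/1600$. For other large $m$, take the largest $L$ with $2^{72L}\le m$. Add the missing goods, each with a separate capacity of $1$ and a consumer of budget $1/m$ who wants nothing else. This adds at most $1$ to the revenue.
\end{proof}

The bound does not depend on the exactness of the final bundles. The proof uses three facts about them: an open good has demand $\Omega(\beta8^{-L})$, good $j$ is sold only at prices $O(\theta_j)$, and each consumer spends $O(\beta)$. All three remain true if \eqref{kkt} and the budget equations hold only within a factor $1+\epsilon$, for $\epsilon\le1/10$.

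\subsection{Descending auctions}

\begin{theorem}\label{thmdesclow}
No deterministic descending auction has ratio $1.02$, even for markets with one producer, one raw good and five manufactured goods.
\end{theorem}
\begin{proof}
Index the manufactured goods by $\mathbb Z_5$. Plan $z^k$ makes $0$ units of good $k$, one unit of each of the goods $k\pm1$, and three units of each of the goods $k\pm2$. Let $Z$ be the downward closure of the convex hull of these five plans.

The consumer of good $j$ has budget $W=2000$ and marginal utility $W/t$ for the raw good. Her marginal utility $v_j$ for good $j$ is either \emph{flat}, $v_j(t)=1$, or \emph{bent}, $v_j(t)=\min\{1,1/t\}$. By \eqref{kkt}, her demand is given by
\begin{equation}\label{inverse}
p_j=\frac{v_j(x_j)}{1+x_jv_j(x_j)/W}\ \text{ if }x_j>0,\qquad p_j\ge1\ \text{ if }x_j=0 .
\end{equation}
The two types have the same demand curve in the range $x_j\le1$.

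The adversary answers from this common part until some answer would have quantity at least $1$. If that never happens, the output has $p\cdot x\le5$ and $h(p)\ge8/(1+1/W)$, and we are done. Otherwise, by symmetry, let it first happen for good $0$. The adversary makes the consumers $\pm2$ flat and the other three bent. The answer for good $0$ still has quantity at least $1$. Since prices never rise, the output has $x_0\ge1$.

Choose a convex combination $z\ge x$ of the plans. Each of the five plans satisfies $z_1+z_{-1}\ge2+\frac23z_0$, so $z$ does too. Put $o_\pm=(z_{\pm1}-1)^+$. Since $z_0\ge1$, we have $o_++o_-\ge2/3$. The coordinates of $z$ sum to $8$, so \eqref{inverse} gives
\[
p\cdot x\ \le\ \sum_jz_jv_j(z_j)\ \le\ B:=8-o_+-o_-\ \le\ 22/3 .
\]
Also $p_j\ge v_j(z_j)/(1+3/W)$. Evaluating the plan $z^0$ gives
\[
\Big(1+\frac3W\Big)h(p)\ \ge\ 6+\frac1{1+o_+}+\frac1{1+o_-}
\ =\ B+\frac{o_+^2}{1+o_+}+\frac{o_-^2}{1+o_-}\ \ge\ B+\frac16 .
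\]
The last step holds because $o^2/(1+o)$ is convex and increasing, and equals $1/12$ at $o=1/3$. The ratio is therefore at least $(45/44)/(1+3/W)>1.02$.
\end{proof}

\subsection{Markets without raw goods}

\begin{theorem}\label{thmnoraw}
There is an absolute constant $c>0$ such that no deterministic ascending or descending auction has ratio $1+c$, even on markets without raw goods and with polyhedral production sets.
\end{theorem}
\begin{proof}
In both constructions, let good $*$ be made by a second producer with production set $[0,1]$. Neither adversary used that $*$ is sold out. With $h$ and $p\cdot x$ still referring to the first producer, they force $h(p)-p\cdot x\ge1/10$. For descending auctions this follows from the estimates in the proof of Theorem~\ref{thmdesclow}. For ascending auctions it follows from Lemmas~\ref{high} and~\ref{low}, with $L$ a sufficiently large constant.

The total profit earned is now $E$, and the second producer earns at most its optimum. So the ratio is at least $1+1/(10E)$. In both markets $E$ is an absolute constant.
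\end{proof}

\section{Conclusion}

With separable WGS consumers and producers who buy no inputs, a deterministic auction cannot approach equilibrium arbitrarily closely unless its prices move both ways. Falling prices alone secure almost two thirds of the optimal total profit. Rising prices alone secure a $\Theta(1/\log m)$ fraction in the worst case, and almost three quarters when there are no raw goods.

We have not determined the exact constants in the three bounded cases. We also leave open whether randomization, or a polynomial bound on the number of production constraints, removes the logarithm, and what can be guaranteed to each producer separately.

\end{document}
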